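# Unique Equilibria for Rowdy Crowds: Honest Agents Need Only Outnumber the Adversaries

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study information elicitation without verification from a crowd of honest, adversarial, and self-interested agents whom the mechanism cannot tell apart. The self-interested agents may make up almost the whole crowd. They pay for effort and can coordinate on cheap signals that the mechanism does not know about.

For conditionally i.i.d. signals, and once the number of honest agents exceeds a constant, we show that truth-telling can be made the only equilibrium *if and only if honest agents outnumber adversarial ones*. Above this threshold we give a minimal, detail-free, polynomial-time mechanism that uses $O(\log n)$ tasks for $n$ agents. Truthful full effort is the only task-independent strategy that survives two rounds of deleting strictly dominated strategies, so even relabeling equilibria disappear. Below the threshold, every mechanism that is truthful against the adversary has an equilibrium in which no self-interested agent works.

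The mechanism comes from a general reduction. It also covers the heterogeneous Dawid–Skene model, with a constant surplus of honest agents, and it makes every equilibrium approximately truthful when strategies are unrestricted.

**CCS CONCEPTS**

• Theory of computation → Algorithmic mechanism design; • Information systems → Incentive schemes.

**KEYWORDS**

peer prediction, equilibrium selection, adversarial agents, cheap signals

## 1 INTRODUCTION

A requester who buys labels, grades, or opinions from a crowd usually cannot check what she receives. Some workers do the job as instructed, some try to sabotage it, and the rest do whatever pays best. Peer prediction motivates the last group by scoring workers against each other.

Its main weakness is that the crowd can settle on the wrong equilibrium. When all agents are self-interested, uninformative equilibria always exist [8, 21], and a detail-free mechanism cannot favor the truth over a relabeling of it [10]. Agents can also coordinate on a *cheap signal*, such as the length of an essay, and do better than they would by working [6]. A reviewer who is known to be trustworthy removes these problems [6], but peer prediction is meant for requesters who have no such reviewer.

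Schoenebeck, Yu, and Zhang [18] introduced *rowdy crowds*, in which self-interested agents are mixed with a colluding adversary. For a small constant fraction of adversaries, their mechanisms make truth-telling an approximate equilibrium with approximately the highest payment. Their analysis leaves out honest agents, and they ask whether including them would give stronger guarantees.

It is not obvious that it should. Suppose a handful of workers contradict everyone else. They may be saboteurs, whom a robust mechanism must ignore. They may also be the only people who read the tasks. We determine when a mechanism can handle both possibilities.

**Our Contributions.** Suppose that at least $h$ of the $n$ agents are honest and at most $t$ are adversarial. Both numbers may be a vanishing fraction of $n$. All constants below depend only on the number of labels and a regularity parameter of the prior.

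We give a meta-mechanism that reduces equilibrium selection to an estimation problem, which we call *certified decoding* (Sect. 4). In the standard model of task-independent strategies, the resulting game is *dominance solvable*. Exact truth-telling with full effort is its only Bayesian Nash equilibrium and its only correlated equilibrium, whatever the adversary does. With unrestricted strategies, one more honest agent, and more tasks, every equilibrium is approximately truthful. The mechanism is also approximately informed truthful in the sense of [18], even against asymmetric profiles and cheap signals.

For conditionally i.i.d. signals we solve the decoding problem whenever $h>t$ and $h$ exceeds a constant (Sect. 5). Without cheap signals, $h\ge\max\{4,t+1\}$ is enough. Thus four unidentified honest agents force a crowd of any size to tell the truth in the presence of three adversaries.

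Next, we turn any estimator that works on $K$ trusted agents into a decoder for $h\ge t+K$ (Sect. 6). The estimator need not be robust. This covers the heterogeneous Dawid–Skene model [3] and the pairwise symmetric priors of [18].

Finally, we show that no mechanism succeeds when $h\le t$, even if it knows the prior and has any number of tasks (Sect. 7).

### 1.1 Related Work

Multi-task mechanisms [2, 9, 11, 19] make truth-telling a best-paid equilibrium, but other equilibria remain. Zhang and Schoenebeck [24] study task-dependent strategies. Recent defenses against cheap signals condition on them [23] or audit them [22]. Both require the requester to sample the cheap signal. We need no such samples and obtain uniqueness. On the other hand, we assume that cheap signals are too weak to overrule an agent's own observation.

The idea that a little honesty can select an equilibrium is not new. Jurca and Faltings [8] use non-colluding reporters in this way for known priors, and Dasgupta and Ghosh [2] discuss trusted agents. Matsushima and Noda [14] and Matsushima [12] obtain unique implementation from the mere possibility of honest types, using quadratic scores on reported distributions.

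The closest work is by Matsushima [13]. He studies a selfish majority with prosocial and adversarial minorities and characterizes when honest behavior is the unique equilibrium of a detail-free mechanism. The idea of weighing honest types against adversarial ones is due to that work, where the adversarial agents are behavioral types in a Bayesian model. Here they form a worst-case coalition, signals are noisy and costly, and agents report nothing but labels.

The three-way division of agents is the BAR model of Aiyer et al. [1], and implementation with faulty agents goes back to Eliaz [4]. Our decoders correct few errors while detecting many, a principle familiar from coding theory and two-threshold broadcast [5]. The recursion in Sect. 6 is modeled on Byzantine agreement [17]. Steinhardt et al. [20] aggregate ratings from a reliable minority with the help of the requester's own ratings.

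## 2 MODEL

Each of $n$ agents reports a label in $\mathcal X=\{0,\dots,L-1\}$ on each of $m$ tasks. Task $s$ has a latent state $Y_s$. Agent $i$ has a *signal* $X_{i,s}\in\mathcal X$ and a finite-valued *cheap signal* $Z_{i,s}$. Tasks are i.i.d. draws from a prior $P$.

Given $Y_s$, the $n$ signals and the tuple of all cheap signals are mutually independent. This alone is no restriction, since $Y_s$ may contain all the signals. Cheap signals may be correlated with each other and with $Y_s$.

Agent $i$ sees her cheap signals for free. She sees $X_{i,s}$ only if she *inspects* task $s$, at cost $c_i/m$, where $0\le c_i\le c$. We write $\hat X$ for the matrix of reports and $\hat X_N$ for its rows in a set $N$. A mechanism pays agent $i$ an amount $\mathcal L_i(\hat X)$. Her utility $u_i$ is her expected payment minus her expected cost.

We assume that a requester who could see $Y_s$ would be able to reward the truth.

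**Definition 2.1.** Let $0<\gamma\le1/2$. A prior is *$\gamma$-regular* with *benchmark* $V_s=V(Y_s)\in[0,1]^{\mathcal X}$ if, for every agent $i$ and every $(x,z)$ in the support of $(X_{i,s},Z_{i,s})$:

- (R1) $\mathbb E[V_s(x)-V_s(x')\mid X_{i,s}=x,Z_{i,s}=z]\ge\gamma$ for all $x'\ne x$;
- (R2) $\Pr[X_{i,s}=x\mid Z_{i,s}=z]\le1-\gamma$;
- (R3) $\Pr[X_{i,s}=x,Z_{i,s}=z]\ge\gamma$.

We call such a pair $(x,z)$ a *cell*. Our mechanisms know $\gamma$. They do not know $P$, and they observe neither $Y$ nor $Z$.

Some form of (R1) is necessary. Suppose truth-telling is an equilibrium of some mechanism in a crowd without adversaries. Let $V(y)(x)$ be $i$'s expected payment given $Y_s=y$ when she reports $x$ on task $s$ and all other reports are truthful, averaged over $s$. The first-order condition for misreporting in cell $(x,z)$ is then (R1) for agent $i$ with margin zero.

### 2.1 Model for Crowds with Honest Agents

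In an *$(h,t)$-crowd*, the agents are partitioned into sets $\mathcal H,\mathcal A,\mathcal R$ with $|\mathcal H|\ge h$ and $|\mathcal A|\le t$. The mechanism knows $h$ and $t$ but not the partition.

*Honest* agents, in $\mathcal H$, play the truth-telling strategy $\tau$: they inspect every task and report their signals.

*Adversarial* agents, in $\mathcal A$, jointly submit any randomized function of their own signals, all cheap signals, and all latent states.

*Rational* agents, in $\mathcal R$, maximize utility. An *unrestricted* strategy reads the agent's cheap signals, inspects tasks adaptively, and then chooses all reports. A *task-independent* strategy, as in [2, 11, 18], applies one randomized rule independently to each task. We identify rules that behave identically on every cell.

### 2.2 Mechanism Design

Fix the prior, the partition, and the adversary's strategy. An *equilibrium* is a distribution over rational strategy profiles, independent of the tasks, such that no agent gains by replacing the strategy drawn for her. This is correlated equilibrium, and it includes Bayesian Nash equilibrium.

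**Definition 2.2.** A mechanism is *dominance solvable* for $P$ and $(h,t)$-crowds if there are sets $\mathcal U_i\ni\tau$ of task-independent strategies with the following properties.

1. For every task-independent $\sigma\notin\mathcal U_i$, some lottery over task-independent strategies gives $i$ strictly higher utility than $\sigma$. This holds for every partition with $i\in\mathcal R$ and all strategies of the adversary and the other rational agents.
2. If every other rational agent $j$ plays in $\mathcal U_j$, then $\tau$ gives $i$ strictly higher utility than any other task-independent strategy, for every such partition and every adversary strategy.

By the first property, every equilibrium in task-independent strategies is supported on the sets $\mathcal U_i$. By the second, truth-telling is a strict equilibrium and there is no other. Agents need not agree on who is honest or on what the adversary will do.

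## 3 PRELIMINARY: CONCENTRATION AND SCORES

We use two standard bounds [16]. By Hoeffding's inequality, the average of $m$ independent variables with ranges of length $b$ exceeds its mean by $\xi$ with probability at most $\exp(-2m\xi^2/b^2)$, and likewise from below. By the Chernoff bound, for $R\sim\mathrm{Bin}(k,p)$,

$$\Pr[R<\gamma k/2]\le e^{-\gamma k/8}\ \text{ if }p\ge\gamma,\qquad \Pr[R\ge\gamma k/2]\le e^{-\gamma k/12}\ \text{ if }p\le\gamma/4.\tag{1}$$

**Lemma 3.1.** *Under (R1) and (R2), for every unrestricted strategy of agent $i$ and every task $s$,*

$$\mathbb E[V_s(X_{i,s})-V_s(\hat X_{i,s})]\ \ge\ \gamma\Pr[\hat X_{i,s}\ne X_{i,s}]\ \ge\ \gamma^2\Pr[i\text{ does not inspect }s].$$

*Proof.* The report is a function of $(X_{i,s},Z_{i,s})$ and of variables independent of task $s$. Conditioning on all of these and applying (R1) gives the first inequality. The event that $i$ reports $x$ without inspecting $s$ is determined by $Z_{i,s}$ and variables independent of task $s$. Hence (R2) gives the second. ∎

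In particular, an agent who misreports an expected fraction $\ell$ of the tasks saves at most $c\ell/\gamma$ in cost.

For a distribution $Q$ on $\mathcal X^2$, let $Q_x$ be row $x$ normalized to sum to one, or the uniform distribution if the row is zero. Let $\mathbf e(y)$ be the $y$-th basis vector. The quadratic peer score [15] is

$$S_Q(x,y)=1-\tfrac12\|Q_x-\mathbf e(y)\|_2^2\in[0,1].$$

For a distribution $\theta$ on $\mathcal X$, put $S_Q(x,\theta)=\sum_y\theta(y)S_Q(x,y)$. For matrices, $\|\cdot\|$ denotes the largest absolute entry.

**Lemma 3.2.** *If every row of $Q$ sums to at least $\gamma$, then for all distributions $\tilde Q,\tilde\theta,\theta$ and all $x$,*

$$|S_{\tilde Q}(x,\tilde\theta)-S_Q(x,\theta)|\le\frac{2L}{\gamma}\|\tilde Q-Q\|+\frac{\sqrt L}{2}\|\tilde\theta-\theta\|_2.$$

*Proof.* Expanding the squares gives $|S_{\tilde Q}(x,y)-S_Q(x,y)|\le\|\tilde Q_x-Q_x\|_1\le2L\|\tilde Q-Q\|/\gamma$. Since scores lie in $[0,1]$, replacing $\theta$ by $\tilde\theta$ changes the score by at most $\frac12\|\tilde\theta-\theta\|_1$. ∎

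## 4 META ALGORITHM

To see the idea, suppose that every agent observes the same answer sheet. Call a nonblank sheet *credible* if more than $t$ agents submit it. When $h>t$, the true sheet is always credible. If it is the only credible sheet, pay those who submitted it. If there are several, pay only those who submitted a blank sheet.

A false sheet is never paid, so it is dominated by a coin flip between the truth and a blank. Once rational agents stop submitting false sheets, the adversary is too small to make one credible. Then blanks are never paid either.

With noisy signals no two sheets agree, and small lies cannot be detected. We therefore replace the credible sheet by an estimate of the benchmark. A *key* is a sequence $v=(v_s)_{s\in[m]}$ with $v_s\in[0,1]^{\mathcal X}$. The distance between keys is

$$d(v,v')=\frac1m\sum_s\max_x|v_s(x)-v'_s(x)|.$$

A *decoder* $D$ maps the reports of a set $N$ of agents to a key or to $\bot$. We abbreviate $D(\hat X_N)$ to $D(N)$.

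A random report matrix is *faithful on $G$* if $\hat X_G=X_G$ and the remaining rows are independent of $X_G$ given the latent states. Under any strategy profile, the reports are faithful on every set of non-adversarial agents who play $\tau$.

**Definition 4.1.** A decoder is *$(h,t,\epsilon,\delta)$-certifying* for $P$ if, for every $G$ and every $\hat X$ faithful on $G$, with probability at least $1-\delta$ the following hold for all $N$ with $|N\cap G|\ge h$.

- *Soundness:* either $D(N)=\bot$ or $d(D(N),V)\le\epsilon$.
- *Completeness:* if $|N\setminus G|\le t$, then $D(N)\ne\bot$.

Soundness must hold even when nearly all rows are corrupted.

> **MECHANISM 1: Certified scoring**
>
> **Input:** Reports $\hat X$, a decoder $D$, an integer $k\le m$, and an agent $i$.
> **Result:** Payment for agent $i$.
>
> 1. Call the first $k$ tasks the *header*. A row is *blank* if all its header entries are $0$, and *active* if at least $\gamma k/2$ of them are nonzero. Let $N$ be the set of agents with active rows.
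> 2. If $D(N\setminus\{i\})\ne\bot$, let $v^i$ be this key.
> 3. Otherwise, say that $i$ is *alarmed*. Let $v^i$ be the first key among $D(N\setminus\{i,j\})$, $j\in N\setminus\{i\}$, or the zero key if all of these are $\bot$.
> 4. If $i$ is alarmed and her row is not blank, she *forfeits* and is paid $0$. Otherwise pay
> $$\mathcal L_i(\hat X)=1+\frac1m\sum_sv^i_s(\hat X_{i,s}).$$

Agent $i$'s own report affects neither her key nor whether she is alarmed. Payments lie in $[0,2]$, and costs larger than those below can be met by scaling the payments.

**Theorem 4.2.** *Let $P$ be $\gamma$-regular and let $D$ be $(h,t,\epsilon,\delta)$-certifying for $P$. Suppose that*

$$\epsilon\le\frac{\gamma^2}{8},\quad\delta\le\frac{\gamma^2}{100},\quad c\le\frac{\gamma^3}{20},\quad k=\Big\lceil\frac{12}{\gamma}\ln\frac n\delta\Big\rceil,\quad m\ge\max\Big\{k,\frac{32}{\gamma^4}\ln\frac{L}{\gamma\delta}\Big\}.\tag{2}$$

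*Then Mechanism 1 is dominance solvable for $P$ and $(h,t)$-crowds.*

The conclusion has no error term, although the decoder is only approximate. The reason is that the score is additive over tasks. If an agent lies with probability $\rho$, both her loss on a good key and her possible gain on a bad key are proportional to $\rho$, and the loss is larger.

The first round of deletion leaves only $\tau$ and strategies that nearly always report $0$. The latter are filtered out in step 1, so in the second round alarms are rare and $\tau$ is strictly best. In equilibrium, rational and honest agents behave identically. The proof is in Appendix A.1.

The same mechanism withstands unrestricted strategies. Let $\ell_i$ be the expected fraction of tasks on which $\hat X_{i,s}\ne X_{i,s}$.

**Theorem 4.3.** *Assume the hypotheses of Theorem 4.2, except possibly (R3), and let $|\mathcal H|\ge h+1$. With unrestricted strategies, the following hold for every rational agent $i$.*

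1. *In every equilibrium, $\ell_i\le\frac2\gamma\big(2\epsilon+4\delta+\frac{3nk}{m}\big)$.*
2. *For every rational profile $\boldsymbol\sigma$ and all adversary strategies $\sigma_{\mathcal A},\sigma'_{\mathcal A}$,*
$$u_i(\boldsymbol\sigma,\sigma'_{\mathcal A})\le u_i(\boldsymbol\tau,\sigma_{\mathcal A})+2\epsilon+6\delta-\gamma\ell_i/2.$$

An agent who ignores her signals has $\ell_i\ge\gamma$ by (R2), and $\gamma^2/2>2\epsilon+6\delta$. So the second part makes the mechanism $(2\epsilon+6\delta)$-informed truthful in the sense of [18].

For the first part, note that an agent can insure herself against forfeiting by blanking her header, at a price of at most $k/m$. Forfeits are therefore rare in equilibrium, and when no rational agent forfeits, all of them receive accurate keys. Details are in Appendix A.2.

## 5 PEER PREDICTION WITH CONDITIONALLY I.I.D. SIGNALS

In this section all signals on task $s$ have the same conditional law $\theta_s=\theta(Y_s)$. The distribution of $\theta_s$ is arbitrary, so there need not be a ground truth. By de Finetti's theorem, this describes every infinitely exchangeable population. It includes the symmetric Dawid–Skene model of [18].

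Let $Q=\mathbb E[\theta_s\theta_s^\top]$ be the joint law of two agents' signals, and take the benchmark $V_s(x)=S_Q(x,\theta_s)$. Let $\mathcal P^\gamma_{iid}$ consist of the $\gamma$-regular priors of this form in which every label has probability at least $\gamma$.

If the cheap signals are independent of $\theta_s$, the left side of (R1) equals $\frac12\|Q_x-Q_{x'}\|_2^2$. Condition (R1) is then the usual requirement that different signals induce different posteriors, however strongly the cheap signals are correlated with each other.

**Theorem 5.1.** *Let $h>t$, $h\ge h_0:=1+128L\gamma^{-4}$, and $c\le\gamma^3/20$. There is $m_0=O(L^4\gamma^{-8}\log(nL/\gamma))$ such that, for all $m\ge m_0$, one polynomial-time mechanism is dominance solvable for every $P\in\mathcal P^\gamma_{iid}$ and $(h,t)$-crowds. For priors without cheap signals, $h_0$ can be replaced by $4$.*

The decoder looks for a large group whose members have the same empirical joint law with every third agent. Define

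$$M_{jr}=\frac1m\sum_s\mathbf e(\hat X_{j,s})\,\mathbf e(\hat X_{r,s})^\top.$$

> **ALGORITHM 1: Decoder for conditionally i.i.d. signals**
>
> **Input:** Reports $\hat X_N$ and a tolerance $\xi$.
>
> 1. For each $a\in N$, let $C_a$ be the set of $j\in N\setminus\{a\}$ such that $\|M_{jr}-M_{ar}\|\le2\xi$ for all $r\in N\setminus\{a,j\}$.
> 2. Take the first $a$ with $|C_a|+1\ge\max\{h,|N|-t\}$, and set $C=C_a$. If there is none, output $\bot$.
> 3. Let $\tilde Q=M_{jr}$ for the first two members $j,r$ of $C$, and let $\tilde\theta_s=\frac1{|C|}\sum_{j\in C}\mathbf e(\hat X_{j,s})$.
> 4. Output the key $v_s(x)=S_{\tilde Q}(x,\tilde\theta_s)$.

**Lemma 5.2.** *Let $0<\epsilon\le\gamma$ and $\xi=\epsilon^2/(54L^2)$. Suppose that $h>t$, $h\ge1+2L/\epsilon^2$, and $m\ge\xi^{-2}\ln(4L^2n^2/\delta)$. Then Algorithm 1 is $(h,t,\epsilon,\delta)$-certifying for every $P\in\mathcal P^\gamma_{iid}$.*

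When $h=t+1$, the selected group may contain a single honest agent. This suffices because the excluded honest agents still serve as third agents in step 1. Through them, the test forces every member to correlate with $\theta_s$ as an honest agent does. It then forces every pair of members to correlate as two honest agents do. Together these facts leave almost no variance for a shared deviation from $\theta_s$. Appendix B proves the lemma and the theorem.

## 6 PEER PREDICTION FROM ANY PANEL ESTIMATOR

We now drop symmetry. All we ask is that the requester could estimate the benchmark if she had $K$ trusted agents.

**Definition 6.1.** A map $f$ from $K$ rows of reports to keys is a *$(K,\epsilon,\delta)$-panel estimator* for $P$ if, with probability at least $1-\delta$, every $K$-set $B\subseteq[n]$ satisfies $d(f(X_B),V)\le\epsilon/3$.

**Theorem 6.2.** *If $f$ is a $(K,\epsilon,\delta)$-panel estimator and $h\ge t+K$, then Algorithm 2 is $(h,t,\epsilon,\delta)$-certifying. It makes at most $n^K$ calls to $f$ and uses $n^{O(K)}mL$ further steps.*

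> **ALGORITHM 2: Decoder from a panel estimator**
>
> **Input:** Reports $\hat X_N$.
>
> For each $K$-set $B_0\subseteq N$, put $v=f(\hat X_{B_0})$ and do the following.
>
> 1. A $K$-set $B\subseteq N$ *objects* if $d(f(\hat X_B),v)>2\epsilon/3$.
> 2. For $|B|=K-1,\dots,0$ in turn, a set $B\subseteq N$ *objects* if $B\cup\{j\}$ objects for more than $t$ agents $j\in N\setminus B$.
> 3. If the empty set does not object, output $v$ and stop.
>
> If no key was output, output $\bot$.

A vote among panels would fail, because most panels may contain an adversary. The recursion counts agents one position at a time. The proof is in Appendix C.

### 6.1 The Dawid and Skene Model and Pairwise Symmetric Priors

In the *heterogeneous Dawid–Skene model* [3], $Y_s\in\mathcal X$ is a true label. Agent $j$ has her own unknown confusion matrix $\Gamma^j_{y,x}=\Pr[X_{j,s}=x\mid Y_s=y]$. We assume that $\Gamma^j_{y,y}\ge\Gamma^j_{y,x}+\gamma$ for $x\ne y$, and take $V_s=\mathbf e(Y_s)$. Condition (R1) then says that an agent's signal is her best guess of the label.

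In a *pairwise symmetric* prior [18], every pair of agents has the same joint law $Q$. We assume that every label has probability at least $\gamma$. We include the signals in $Y_s$ and take $V_s(x)=S_Q(x,\theta_s)$ with $\theta_s=\frac1n\sum_j\mathbf e(X_{j,s})$. With independent cheap signals, the left side of (R1) is at least $\frac{n-1}{2n}\|Q_x-Q_{x'}\|_2^2-\frac1n$.

**Corollary 6.3.** *Fix $L$ and $\gamma$, and let $c\le\gamma^3/20$. For each of these two models there is a constant $K$ such that, whenever $h\ge t+K$, one polynomial-time mechanism with $O(\log n)$ tasks is dominance solvable for all $\gamma$-regular priors of the model and $(h,t)$-crowds. One can take $K=O(\gamma^{-2}\log(L/\gamma))$ in the first model and $K=O(L\gamma^{-4})$ in the second.*

## 7 NECESSITY OF THE THRESHOLD

When honest agents do not outnumber the adversary, a mechanism that tolerates the adversary must tolerate a lying majority as well.

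**Theorem 7.1.** *Let $1\le h\le t$ and $n>2h$. Fix a prior, any costs, and any number of tasks. Consider any mechanism, possibly depending on the prior, in which truth-telling is an equilibrium for every $(h,t)$-crowd and every adversary strategy.*

1. *Suppose the vector of cheap signals is an independent copy of the vector of signals. Then for some $(h,t)$-crowd and adversary, it is an equilibrium for all rational agents to inspect nothing and report their cheap signals.*
2. *Suppose there are no cheap signals, $L=2$, and the law of the signals is invariant under flipping all of them. Then for some $(h,t)$-crowd and adversary, it is an equilibrium for all rational agents to flip every signal.*

*Both statements hold for task-independent strategies and for unrestricted ones.*

The proof, in Appendix D, exchanges the roles of the honest and adversarial agents.

For a concrete instance, let $Y_s$ be a uniform bit and let each signal equal $Y_s$ independently with probability $3/4$. With or without an independent copy as the cheap signals, this prior is $\frac1{16}$-regular in both Sect. 5 and the Dawid–Skene model. So the condition $h>t$ in Theorem 5.1 cannot be weakened, and the Dawid–Skene threshold in Corollary 6.3 is optimal up to the additive constant $K$.

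## 8 CONCLUSION AND FUTURE WORK

In the settings above, unidentified honest agents can do the work of a trusted reviewer. What matters is how their number compares with the number of adversaries, and their share of the crowd is irrelevant.

Three questions remain. Our uniqueness result is exact for task-independent strategies but approximate for unrestricted ones, and we do not know when exactness is possible for the latter. Our bounds on $h_0$ and $m_0$ are large polynomials in $L$ and $1/\gamma$, which we have not tried to optimize. Finally, the threshold is open for heterogeneous priors that admit no panel estimator.

## A PROOFS FOR THE META ALGORITHM

Call a task-independent strategy *silent* if it reports $0$ with probability greater than $1-\gamma/4$. By (R2), a signal is nonzero with probability at least $\gamma$. So (1) and the choice of $k$ give

$$\Pr[\text{a given truthful row is not active}]\le\delta/n,\qquad\Pr[\text{a given silent row is active}]\le\delta/n.\tag{3}$$

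### A.1 Proof of Theorem 4.2

Fix a rational agent $i$ and a task-independent strategy $\sigma\ne\tau$. Let $\sigma(x'\mid x,z)$ be its probability of reporting $x'$ in cell $(x,z)$. Let $\pi$ be its overall probability of reporting $0$, and let

$$\rho=\max_{\text{cells }(x,z)}\big(1-\sigma(x\mid x,z)\big).$$

By Lemma 3.1, a strategy that never misreports always inspects. Hence $\rho>0$.

**Lemma A.1.** *Fix any partition and any strategies of the other agents, and let $q$ be the probability that $i$ is alarmed. Then*

$$u_i(\tau)-u_i(\sigma)\ge\rho\Big[(1-q)\frac{\gamma^2}{2}-4\delta-\frac c\gamma\Big]-2\min\{q,\ k\rho\pi^{k-1}\}.\tag{4}$$

*Proof.* For a key $v$, a cell $(x,z)$, and $x'\ne x$, put

$$\Delta_v(x,z,x')=\frac1m\sum_s\mathbf 1[X_{i,s}=x,Z_{i,s}=z]\,\big(v_s(x)-v_s(x')\big).$$

Let $\mathcal E$ be the event that the following three statements hold.

- (a) The signal rows $X_j$, for $j\in\mathcal H\cup\{i\}$, are active.
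- (b) The guarantees of Definition 4.1 hold with $G=\mathcal H$, for the report matrix in which $i$ plays $\tau$.
- (c) Every $\Delta_V(x,z,x')$ is at least $3\gamma^2/4$.

By (R1) and (R3), each $\Delta_V$ has mean at least $\gamma^2$, and there are at most $L/\gamma$ of them. By Hoeffding's inequality [7], (c) fails with probability at most $(L/\gamma)\exp(-m\gamma^4/32)\le\delta$. Together with (3), this gives $\Pr[\mathcal E]\ge1-3\delta$. The event $\mathcal E$, the alarm, and the key $v^i$ do not depend on the coins of $\sigma$.

Suppose $\mathcal E$ holds and $i$ is not alarmed. Then $\mathcal H\subseteq N\setminus\{i\}$, so soundness gives $d(v^i,V)\le\epsilon$. Therefore

$$\Delta_{v^i}(x,z,x')\ge3\gamma^2/4-2\epsilon\ge\gamma^2/2\quad\text{for all cells and all }x'\ne x.\tag{5}$$

Let $\hat X_i$ be the report produced by $\sigma$. Let $W$ be the payment for reporting $X_i$ minus the payment for reporting $\hat X_i$. Let $J$ be the indicator that $i$ is alarmed, $\hat X_i$ is blank, and $X_i$ is not blank. Write $\overline W$ for the expectation of $W+2J$ over the coins of $\sigma$ alone. We bound it in three ways.

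*First, $\overline W\ge-\rho$ always.* If $\hat X_i$ forfeits, then $W\ge0$. If only $X_i$ forfeits, then $J=1$ and $W\ge-2$. If neither forfeits, then $W$ is at least minus the fraction of misreported tasks, whose expectation over the coins is at most $\rho$.

*Second, $\overline W\ge0$ on $\mathcal E$ when $i$ is alarmed.* By (a), the report $X_i$ forfeits, so one of the first two cases above applies.

*Third, $\overline W\ge\rho\gamma^2/2$ on $\mathcal E$ when $i$ is not alarmed.* Here $\overline W=\sum_{(x,z)}\sum_{x'\ne x}\sigma(x'\mid x,z)\Delta_{v^i}(x,z,x')$, and we apply (5).

Combining the three bounds,

$$\mathbb E[W+2J]\ge(1-q-3\delta)\frac{\rho\gamma^2}{2}-3\delta\rho\ge\rho\Big[(1-q)\frac{\gamma^2}{2}-4\delta\Big].$$

Clearly $\mathbb E J\le q$. Also, $J=1$ requires a misreport on some header task and the report $0$ on the other $k-1$. Independence across tasks gives $\mathbb EJ\le k\rho\pi^{k-1}$. Finally, $\sigma$ saves at most $c\rho/\gamma$ in cost, by Lemma 3.1. ∎

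Let $\mathcal U_i$ consist of $\tau$ and the silent strategies. We have $ke^{-\gamma k/12}\le12/(e\gamma)$ and $e^{-\gamma k/6}\le\delta^2$. So if $\sigma$ is not silent,

$$2k\pi^{k-1}\le2e^{\gamma/4}ke^{-\gamma k/4}\le11\delta^2/\gamma\le\delta.\tag{6}$$

**First round.** Suppose $\sigma\notin\mathcal U_i$. Let $\beta$ be the strategy that inspects nothing and always reports $0$. It never forfeits, so $u_i(\beta)\ge1$. A truthful row is blank with probability at most $\delta$, so $u_i(\tau)\le2(1-q)+2\delta$.

Set $\lambda=\rho\gamma^2/4$. By (4) and (6),

$$\begin{aligned}(1-\lambda)u_i(\tau)+\lambda u_i(\beta)-u_i(\sigma)&\ge2\lambda(1-q)-\rho(5\delta+c/\gamma)+\lambda(2q-1-2\delta)\\&=\lambda(1-2\delta)-\rho(5\delta+c/\gamma)\\&\ge\rho\,(\gamma^2/4-6\delta-c/\gamma)>0.\end{aligned}$$

The alarm probability $q$ has canceled, and $\lambda$ does not depend on the other agents. This proves the first property of Definition 2.2.

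**Second round.** Suppose every other rational agent $j$ plays in $\mathcal U_j$. Let $G$ be the set of non-adversarial agents other than $i$ who play $\tau$. By (3), with probability at least $1-\delta$,

$$G\subseteq N\setminus\{i\}\subseteq G\cup\mathcal A.$$

Completeness then gives $q\le2\delta$.

If $\sigma$ is not silent, the last term of (4) is at most $\delta\rho$ in absolute value, by (6). If $\sigma$ is silent, it reports a nonzero label with probability below $\gamma/4$, while the signal is nonzero with probability at least $\gamma$. Hence $\rho>3/4$, and the last term is at most $4\delta\le6\delta\rho$ in absolute value. In both cases,

$$u_i(\tau)-u_i(\sigma)\ge\rho\,(\gamma^2/2-11\delta-c/\gamma)>0.$$

This proves the second property. ∎

### A.2 Proof of Theorem 4.3

Now let $\mathcal E$ be the event that all honest rows are active and the guarantees of Definition 4.1 hold with $G=\mathcal H$. Under every profile, $\Pr[\mathcal E]\ge1-2\delta$.

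For a rational agent $i$, on $\mathcal E$, every set decoded in steps 2 and 3 contains at least $h$ honest agents, because $|\mathcal H|\ge h+1$. So any key returned by the decoder in those steps is within $\epsilon$ of $V$. We also use $c/\gamma\le\gamma/2$.

**Part 1.** Fix an equilibrium. A rational agent $j$ can follow her strategy and then overwrite her header with zeros. This loses at most $k/m$ when she would not have forfeited, and gains at least $1$ when she would have. Hence $\Pr[j\text{ forfeits}]\le k/m$. The event $\mathcal F$ that some rational agent forfeits thus has probability at most $nk/m$.

We claim that $d(v^i,V)\le\epsilon$ on $\mathcal E\setminus\mathcal F$. This is clear if $i$ is not alarmed. If she is alarmed, then her row is blank, since she does not forfeit. So $i\notin N$ and $D(N)=\bot$. By completeness, $N$ contains a rational agent $j$. The row of $j$ is not blank and $j$ does not forfeit, so $D(N\setminus\{j\})\ne\bot$. Step 3 therefore obtains a key from the decoder, which proves the claim.

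Now let $i$ deviate as follows. She runs her strategy, keeps its header reports, and reports truthfully on all other tasks, inspecting them where needed. This changes neither her key nor whether she forfeits. Put

$$I=\frac1m\sum_{s>k}\big(V_s(X_{i,s})-V_s(\hat X_{i,s})\big).$$

By Lemma 3.1, $\mathbb EI\ge\gamma(\ell_i-k/m)$, and her extra cost is at most $\gamma\ell_i/2$. Her payment rises by at least $I-2\epsilon$ on $\mathcal E\setminus\mathcal F$, and by at least $I-2$ always. Since the deviation is not profitable,

$$0\ge\gamma(\ell_i-k/m)-2\epsilon-2(2\delta+nk/m)-\gamma\ell_i/2.$$

Rearranging gives the stated bound.

**Part 2.** Let $V^*=\mathbb E\,V_s(X_{i,s})$. On $\mathcal E$, the key $v^i$ is either zero or within $\epsilon$ of $V$. By Lemma 3.1, the expected payment under any profile is at most

$$1+V^*-\gamma\ell_i+\epsilon+2\delta.$$

When all rational agents are truthful, apply (3) and Definition 4.1 with $G=\mathcal H\cup\mathcal R$. With probability at least $1-2\delta$, agent $i$ is not alarmed and her key is within $\epsilon$ of $V$. Her expected payment is then at least $1+V^*-\epsilon-4\delta$. Accounting for the cost saving of at most $\gamma\ell_i/2$ completes the proof. ∎

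## B PROOFS FOR CONDITIONALLY I.I.D. SIGNALS

### B.1 Proof of Lemma 5.2

Let $\hat X$ be faithful on $G$. Define

$$T_r=\frac1m\sum_s\theta_s\,\mathbf e(\hat X_{r,s})^\top,\qquad T=\frac1m\sum_s\theta_s\theta_s^\top.$$

Take $g\in G$ and $r\ne g$. Given the latent states and the row $\hat X_r$, the signals $X_{g,s}$ are independent with laws $\theta_s$. So $M_{gr}$ has conditional mean $T_r$. Also, $T_g$ and $T$ are averages of i.i.d. matrices with mean $Q$. Apply Hoeffding's inequality to these at most $2L^2n^2$ entries. With probability at least $1-\delta$,

$$\|M_{gr}-T_r\|\le\xi,\quad\|T_g-Q\|\le\xi,\quad\|T-Q\|\le\xi\qquad\text{for all }g\in G,\ r\ne g.\tag{7}$$

Assume (7), and fix $N$ with $|N\cap G|\ge h$. Note that $h\ge4$.

**Completeness.** For any $a\in N\cap G$, (7) gives $C_a\cup\{a\}\supseteq N\cap G$. If $|N\setminus G|\le t$, this $a$ passes step 2.

**Soundness.** Suppose the algorithm selects $a$ and $C$. At most $t<h$ members of $N$ lie outside $C\cup\{a\}$, so there is some $g\in G\cap(C\cup\{a\})$. For $j\in C$ and $r\in N\setminus\{a,g,j\}$,

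$$\|M_{jr}-T_r\|\le\|M_{jr}-M_{ar}\|+\|M_{ar}-M_{gr}\|+\|M_{gr}-T_r\|\le5\xi.\tag{8}$$

Given $j\in C$, choose $g'\in(N\cap G)\setminus\{a,g,j\}$. By (8) and (7), $\|M_{jg'}-Q\|\le6\xi$. Now $M_{jg'}^\top=M_{g'j}$, the matrix $Q$ is symmetric, and $\|M_{g'j}-T_j\|\le\xi$. Hence

$$\|T_j-Q\|\le7\xi\qquad\text{for all }j\in C.\tag{9}$$

Take distinct $j,r\in C$. After transposing if necessary, we may assume $r\ne g$. Then (8) and (9) give

$$\|M_{jr}-Q\|\le12\xi.\tag{10}$$

In particular, $\|\tilde Q-Q\|\le12\xi$. Since $\operatorname{tr}M_{jj}=1$,

$$\begin{aligned}\frac1m\sum_s\|\tilde\theta_s-\theta_s\|_2^2&=\frac1{|C|^2}\sum_{j,r\in C}\operatorname{tr}M_{jr}-\frac2{|C|}\sum_{j\in C}\operatorname{tr}T_j+\operatorname{tr}T\\&\le\frac1{|C|}+(\operatorname{tr}Q+12L\xi)-2(\operatorname{tr}Q-7L\xi)+(\operatorname{tr}Q+L\xi)\\&\le\frac1{h-1}+27L\xi\ \le\ \frac{\epsilon^2}{L}.\end{aligned}$$

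By Lemma 3.2 and the Cauchy–Schwarz inequality, $d(v,V)\le24L\xi/\gamma+\epsilon/2\le\epsilon$. ∎

### B.2 Proof of Theorem 5.1

Apply Lemma 5.2 and Theorem 4.2 with $\epsilon=\gamma^2/8$ and $\delta=\gamma^2/100$. Algorithm 1 runs in polynomial time, and Mechanism 1 calls it at most $n$ times per agent. This proves the first claim.

Now suppose there are no cheap signals and $h\ge\max\{4,t+1\}$. Keep the same $\xi$. The proofs of completeness, (9), and (10) used no other bound on $h$. In Appendix A.1, soundness and condition (c) were used only to derive (5), so it suffices to derive (5) directly.

In the definition of $\mathcal E$, replace (b) and (c) by the event (7) for $G=\mathcal H\cup\{i\}$, applied to the matrix in which $i$ plays $\tau$. Suppose $\mathcal E$ holds and $i$ is not alarmed. Let $C$ be the group selected from $N\setminus\{i\}$. By (7) and (9), $\|M_{ij}-Q\|\le8\xi$ for all $j\in C$. Moreover,

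$$\Delta_{v^i}(x,x')=\frac1{|C|}\sum_{j\in C}\sum_yM_{ij}(x,y)\big(S_{\tilde Q}(x,y)-S_{\tilde Q}(x',y)\big).$$

Replacing $\tilde Q$ by $Q$ changes this by at most $48L\xi/\gamma$. Replacing each $M_{ij}$ by $Q$ changes it by at most a further $8L\xi$. The resulting expression is $\mathbb E[\mathbf 1[X_{i,s}=x](V_s(x)-V_s(x'))]\ge\gamma^2$. The two errors total less than $\gamma^2/2$, so $\Delta_{v^i}\ge\gamma^2/2$, as required. ∎

## C PROOFS FOR PANEL ESTIMATORS

### C.1 Proof of Theorem 6.2

Assume the event of Definition 6.1, and let $G'=N\cap G$ with $|G'|\ge h$. Every $K$-subset of $G'$ produces a key within $\epsilon/3$ of $V$.

**Soundness.** Suppose a candidate $v$ has $d(v,V)>\epsilon$. Then every $K$-subset of $G'$ objects. A smaller subset of $G'$ has at least $h-K+1>t$ one-element extensions inside $G'$. By downward induction on size, every subset of $G'$ objects. This includes the empty set, so $v$ is not output.

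**Completeness.** Suppose $|N\setminus G|\le t$, and consider the candidate given by some $B_0\subseteq G'$. No $K$-subset of $G'$ objects to it. Any set has at most $t$ extensions by an agent outside $G'$. By downward induction, no subset of $G'$ objects. So the algorithm outputs this candidate or an earlier one.

There are at most $n^K$ candidates, and each requires examining $n^{O(K)}$ sets. ∎

### C.2 Proof of Corollary 6.3

Set $\epsilon=\gamma^2/8$ and $\delta=\gamma^2/100$. By Theorems 6.2 and 4.2, it suffices to give panel estimators.

**Dawid–Skene model.** On each task, let $f$ output the basis vector of the panel's plurality label. Take $K=\lceil2\gamma^{-2}\ln(6L/\epsilon)\rceil$. By Hoeffding's inequality conditional on $Y_s$, a given panel is wrong on a given task with probability at most $Le^{-K\gamma^2/2}\le\epsilon/6$. It is therefore wrong on more than an $\epsilon/3$ fraction of the tasks with probability at most $e^{-m\epsilon^2/18}$. A union bound over panels shows that $m\ge18\epsilon^{-2}\ln(n^K/\delta)$ suffices.

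**Pairwise symmetric priors.** Let $\tilde Q$ be the empirical joint law of the panel's first two members. Let $\tilde\theta_s$ be the panel's label frequencies on task $s$. The estimator outputs $v_s(x)=S_{\tilde Q}(x,\tilde\theta_s)$.

Write $\tilde\theta_s-\theta_s=\sum_ja_j\mathbf e(X_{j,s})$, where $\sum_ja_j=0$ and $\sum_ja_j^2=1/K-1/n$. Pairwise symmetry gives

$$\mathbb E\|\tilde\theta_s-\theta_s\|_2^2=(1-\operatorname{tr}Q)\sum_ja_j^2\le1/K.$$

For $K=\lceil21L/\epsilon^2\rceil$, the variable $\frac{\sqrt L}{2}\|\tilde\theta_s-\theta_s\|_2$ thus has mean at most $\epsilon/9$.

Now apply Hoeffding's inequality and a union bound over panels. With $m=O(KL^2\epsilon^{-2}\gamma^{-2}\log(nL/\delta))$ tasks, with probability at least $1-\delta$, every panel satisfies two bounds: the average of this variable over tasks is at most $2\epsilon/9$, and $\|\tilde Q-Q\|\le\epsilon\gamma/(18L)$. Lemma 3.2 then gives $d(v,V)\le\epsilon/3$. ∎

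## D PROOF OF THEOREM 7.1

Choose disjoint sets $H_1,H_2$ of size $h$, and let all other agents be rational. In crowd I, the set $H_1$ is adversarial and $H_2$ is honest. In crowd II, the roles are exchanged. Both are $(h,t)$-crowds.

**Part 1.** In both crowds, let the adversarial agents report their cheap signals. Consider these two profiles.

| | $H_1$ reports | $H_2$ reports | rational agents report |
|---|---|---|---|
| Crowd I | $Z$ | $X$ | $X$ |
| Crowd II | $X$ | $Z$ | $Z$ |

The first profile is an equilibrium by assumption. Exchanging $X$ and $Z$ preserves their joint law and turns one profile into the other. So each rational agent has the same expected payment in both.

Let $\sigma$ be a deviation of agent $i$ in crowd II. Let $\sigma'$ be the deviation in crowd I that inspects every task and then runs $\sigma$ with $X_i$ and $Z_i$ exchanged. It is task-independent if $\sigma$ is, and it earns the same expected payment as $\sigma$.

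Since $\sigma'$ costs the same as $\tau$, it earns at most the equilibrium payment of crowd I. Hence in crowd II, $\sigma$ earns no more than reporting $Z_i$ does. Reporting $Z_i$ is also free, so it is a best response.

**Part 2.** Use the same table with $Z$ replaced by the flipped signals $1-X$. Flipping all signals preserves their law and exchanges the two profiles. It maps each deviation in crowd II to a deviation in crowd I with the same expected payment and the same cost. So the second profile is an equilibrium because the first one is. ∎
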